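\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\co}{\overline{c}}
\newcommand{\cd}{\underline{c}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\W}{\mathscr{W}}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\sign}{sign}

\title{A clipping argument for convolutional spike sorting with Lasso\\[4pt]
\large Short proofs of support recovery and complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spike sorting asks which neuron fired at which time, given electrical recordings in which several neurons are mixed. Dragoni, Flamary, Lounici and Reynaud-Bouret proved that, in a convolutional model, the Lasso finds the true activations on all temporal windows simultaneously. We give a short proof of this theorem, with the same constants. It rests on one observation: clipping a vector to a box around the true activations lowers the Lasso criterion. This excludes spurious and missed activations at once, with no optimality conditions, auxiliary Lasso problem, matrix inverse or uniqueness argument. We also give a short derivation of their quasi-linear complexity bound for the sliding window algorithm, which turns out to need no lower bound on the amplitudes of the spikes.
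\end{abstract}

\section{Introduction}

An extracellular electrode records a superposition of the action potentials, or spikes, of the neurons around it. Separating these contributions is the task of \emph{spike sorting}. When the shapes of the spikes are known, the recording can be modeled as their convolution with sparse activation vectors \cite{ETS}, and the activations can be estimated with the Lasso \cite{Tib}. Dragoni, Flamary, Lounici and Reynaud-Bouret \cite{DFLR} proposed to compute this estimator on a sliding window. Their central result \cite[Theorem 2]{DFLR} is that, with high probability, every Lasso solution on every window has the right support. From it they deduce that the cost of their algorithm is quasi-linear in the duration of the recording \cite[Theorem 4]{DFLR}.

Support recovery is usually proved by the method of Fuchs \cite{Fuchs}, Tropp \cite{Tropp} and Wainwright \cite{Wain}, known as the primal--dual witness. One solves a second Lasso problem on the true support, bounds the error of its solution, checks the strict Karush--Kuhn--Tucker (KKT) conditions off the support, and transfers the conclusion to all other solutions. This is the route taken in \cite{DFLR}. Papyan, Sulam and Elad \cite[Theorem 19]{PSE} had earlier obtained a guarantee for convolutional models under local sparsity, building on Tropp's results. The most direct argument we know is that of van de Geer and B\"uhlmann \cite[Lemmas 6.1 and 6.2]{vdGB}, written there for the noiseless case. It avoids the second Lasso problem by taking a Schur complement in the KKT system. To reach the present theorem in that way, one must still invert the Gram matrix on the support, bound the inverse, and estimate the error on the support in a separate step.

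In this paper, we replace these steps by one comparison of two values of the criterion. Given any vector, we erase its spurious coordinates and move each of the others to the nearest point within distance $R$ of its true value. Expanding a square shows that this strictly lowers the criterion, unless the vector did not move. The condition on the regularization parameter in \cite{DFLR} is exactly what makes a suitable $R$ exist.

Comparison with a truncation is a classical way of proving maximum principles, associated with Stampacchia \cite{Stam}. The box also has precedents. Fan and Lv \cite{FL} use a hypercube to locate a solution of the restricted problem. Maleki \cite{Mal} and Jiao, Jin and Lu \cite{JJL} propagate a support inclusion and a sup-norm bound along thresholding iterations, with coherence estimates similar to ours. We have not found the clipping comparison in this literature. Unlike the methods of the previous paragraph, it relies on row sums of the Gram matrix, and we make no claim under a general irrepresentable condition.

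After recalling the model and the algorithm, we state the results in Section~\ref{sec:results} and prove them in Section~\ref{sec:proofs}. The clipping argument is in Section~\ref{sec:clip}. No result of \cite{DFLR} is used. We keep its two external inputs: a percolation estimate, needed only for subcritical electrode arrays, and the cost assigned to one call of the inner solver, needed only for the complexity.

\section{Physical model \& Optimization}

\subsection{Convolutional model}

There are $N$ neurons, $E$ electrodes and $T$ time steps, and each spike lasts $\ell$ steps. In vectorized form, the observation is
\[
y=Ha^*+\xi\in\mathbb R^{ET}.
\]
The coordinates of $a^*\in\mathbb R^{NT}$ are indexed by pairs $j=(n,t)$, and $S^*=\Supp(a^*)$ is the set of true activations. The column $h_{n,t}$ of $H$ carries the shapes of neuron $n$ on the $E$ electrodes, placed at the times $t,\dots,t+\ell-1$ and cut at $T$. The entries of $\xi$ are i.i.d.\ centered Gaussian variables of variance $\sigma^2$, independent of the positions and shapes of the neurons. The Gram matrix $G=H^\top H$ satisfies
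\begin{equation}\label{eq:band}
G_{(n,t),(n',t')}=0\quad\text{if $|t-t'|\ge\ell$, or if no electrode records both $n$ and $n'$,}
\end{equation}
since the two columns then have disjoint supports.

\subsection{Biologically based assumptions}

The next two assumptions are those of \cite{DFLR}. The first is imposed on each neuron separately, so different neurons may fire together.

\begin{assumption}[Refractory period]\label{as:ref}
Two activations of the same neuron are separated by at least $\ell+1$ time steps.
\end{assumption}

\begin{assumption}[Shapes]\label{as:G}
There are $\epsilon>0$, $\rho\in(0,1)$ and $\co>\cd>0$ such that $\cd\le G_{jj}\le\co$ for all $j$, and
\[
|G_{(n,t),(n',t')}|\le\epsilon\quad(n\ne n'),\qquad
|G_{(n,t),(n,t')}|\le\rho\,G_{(n,t),(n,t)}\quad(t\ne t').
\]
\end{assumption}

\section{Sliding window working set algorithm}

\subsection{Overlaps and local problems}

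\paragraph{Spatial overlaps.}
The neurons are divided into groups, called \emph{spatial overlaps}, which share no electrode. An overlap $c$ has $N_c$ neurons, recorded by $E_c$ electrodes. There are two cases.

In the \emph{general case}, which covers tetrodes and non-subcritical multielectrode arrays (MEA), $N$ is fixed and all neurons form a single overlap.

In the \emph{subcritical MEA case}, the electrodes lie on a square lattice of mesh $\delta$, and the neurons form a planar Poisson process of intensity $\gamma$. A neuron is recorded by the electrodes in the disc of radius $r_0$ around it, and $N$ counts the recorded neurons. An overlap consists of the recorded neurons in one connected component of the union $\mathcal O$ of all the discs.\footnote{Neurons are thus joined up to distance $2r_0$. The text of \cite{DFLR} has $r_0$ here, but $2r_0$ is what ensures that distinct overlaps share no electrode.} We assume $\gamma<\gamma_c$, where $\gamma_c=\gamma_c(r_0)>0$ is the percolation threshold of $\mathcal O$. By \cite[Theorems 1 and 2]{DRT}, there is then $\beta=\beta(\gamma,r_0)\in(0,1]$ such that, for every fixed point $x$ and all $r\ge1$,
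\begin{equation}\label{eq:perc}
\mathbb P(\text{a path in $\mathcal O$ joins $x$ to a point at distance $r$ from $x$})\le e^{-\beta r}.
\end{equation}

The number of overlaps is at most $K$, where $K=1$ in the general case and $K=E$ in the subcritical case.

\paragraph{The Lasso on a window.}
Fix an overlap and a window $\omega=\{\omega_1,\dots,\omega_2\}\subset\{1,\dots,T\}$. Let $J_\omega$ be the set of pairs $(n,t)$ with $n$ in the overlap and $t\in\omega$, and let $S_\omega=S^*\cap J_\omega$. A \emph{Lasso solution on $\omega$} is any minimizer $\hat a$ of
\[
F(a)=\|y-Ha\|_2^2+2\lambda\|a\|_1
\]
among the vectors supported in $J_\omega$. The boundary $\partial\omega$ is the set of times outside $\omega$ at distance less than $\ell$ from it. We put $\|a^*\|_{\infty,\partial\omega}=\max_{n,\,t\in\partial\omega}|a^*_{n,t}|$, an empty maximum being $0$.

\paragraph{Firing rate.}
The Bernoulli model of \cite{DFLR} is needed only for the complexity, and only as an upper bound on the activity.

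\begin{assumption}\label{as:rate}
Given the positions of the neurons, the activation times of each overlap are contained in the success times of an i.i.d.\ Bernoulli sequence of parameter at most $1/2$.
\end{assumption}

\subsection{Principle of the algorithm}

The algorithm \cite[Algorithm 2]{DFLR} is run on each overlap. It starts from $\omega=\{1,\dots,4\ell\}$ and an empty list of windows. At each iteration it computes a Lasso solution $\hat a$ on $\omega$ and applies the first available rule below.
\begin{enumerate}
\item \emph{Merge.} If the list is nonempty and $\hat a$ has an activation in the first $\ell$ times of $\omega$, remove the last window $\tilde\omega$ from the list and replace $\omega$ by $\tilde\omega\cup\omega$.
\item \emph{Stop} if $\omega_2=T$.
\item \emph{Extend.} If $\hat a$ has an activation in the last $2\ell$ times of $\omega$, increase $\omega_2$ by $\ell$.
\item \emph{Shift.} Append $\omega$ to the list and replace it by $\{\omega_2-\ell+1,\dots,\omega_2+3\ell\}$.
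\end{enumerate}
We have made explicit the conventions at the two ends of the signal: the first window has no predecessor to merge with, all windows are cut at $T$, and the last one is solved before stopping.

As in \cite[Theorem 3]{DFLR}, which quotes \cite[Section 2.4]{Loth}, a call to the working set solver with $n$ observations, $p$ features and $k\le p$ selected features is charged
\begin{equation}\label{eq:cost}
O(n^2pk+nk^3+k^4).
\end{equation}
The \emph{approximate complexity} of the algorithm is the sum of these charges.

\section{Mathematical results}\label{sec:results}

Throughout, $\alpha\in(0,1/2)$ is fixed and Assumptions \ref{as:ref} and \ref{as:G} hold.

\subsection{Control of the overlaps and of the noise}

\begin{proposition}\label{prop:space}
In the subcritical MEA case, there is $\kappa=\kappa(\gamma,r_0,\delta)$ such that, with probability at least $1-\alpha/4$, every overlap satisfies $\max(N_c,E_c)\le\kappa\log^2(E/\alpha)$.
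\end{proposition}

A \emph{gap} of an overlap is a run of $q=4\ell+1$ consecutive times at which none of its neurons has a true activation.

\begin{proposition}\label{prop:time}
Under Assumption \ref{as:rate}, with probability at least $1-\alpha/4$, for every overlap, every window containing no gap has length less than
\[
\W=q\,\lceil 2^{q}\log(4KT/\alpha)\rceil .
\]
\end{proposition}

Note that $\W\le c'\log(KT/\alpha)$, where $c'$ depends only on $\ell$.

\begin{lemma}\label{lem:noise}
With probability at least $1-\alpha/2$,
\[
\|H^\top\xi\|_\infty\le z_\alpha:=\sqrt{2\sigma^2\co\log(2NT/\alpha)}.
\]
\end{lemma}

These are union bounds, proved in Sections \ref{sec:pspace}--\ref{sec:pnoise}. Let $\Omega_\alpha$ be the event of Lemma~\ref{lem:noise}, intersected with that of Proposition~\ref{prop:space} in the subcritical case, and with that of Proposition~\ref{prop:time} when Assumption~\ref{as:rate} is made. Then $\mathbb P(\Omega_\alpha)\ge1-\alpha$. On $\Omega_\alpha$, each overlap has at most $\cN$ neurons, where $\cN=N$ in the general case and $\cN=\kappa\log^2(E/\alpha)$ in the subcritical case.

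\subsection{Theoretical properties of the Lasso estimator}

The following is \cite[Theorem 2]{DFLR}, with the error bound and the signs added to the statement.

\begin{theorem}\label{thm:supp}
On $\Omega_\alpha$, the following holds for every overlap, every window $\omega$ and every Lasso solution $\hat a$ on $\omega$. Suppose that
\begin{equation}\label{eq:lambda}
\cd>2\rho\co+4\epsilon\cN,\qquad
\lambda>\frac{\cd+2\rho\co}{\cd-2\rho\co-4\epsilon\cN}
\Bigl(z_\alpha+2(\rho\co+\epsilon\cN)\|a^*\|_{\infty,\partial\omega}\Bigr).
\end{equation}
\begin{enumerate}
\item We have $\Supp(\hat a)\subset S_\omega$ and, for all $j\in S_\omega$,
\[
|\hat a_j-a^*_j|\le R_\omega:=
\frac{z_\alpha+\lambda+2(\rho\co+\epsilon\cN)\|a^*\|_{\infty,\partial\omega}}{\cd-2\epsilon\cN}.
\]
\item If in addition
\begin{equation}\label{eq:amp}
|a^*_j|>R_\omega\quad\text{for all }j\in S_\omega,
\end{equation}
then $\Supp(\hat a)=S_\omega$, and $\hat a$ has the same signs as $a^*$ on this set.
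\end{enumerate}
\end{theorem}

The proof, in Section~\ref{sec:clip}, also says something about inexact solvers. It gives an explicit $\theta>0$ such that, if $a$ is within $\eta$ of the minimum of the criterion on $\omega$, then its spurious coordinates have $\ell_1$ norm at most $\eta/(2\theta)$; see \eqref{eq:descent}.

\begin{corollary}\label{cor:win}
Let Assumption \ref{as:rate} hold. On $\Omega_\alpha$, if \eqref{eq:lambda} holds for the windows visited by the algorithm, then they all have length less than $\W$. If \eqref{eq:amp} also holds for them, then no merge occurs.
\end{corollary}

This is proved in Section~\ref{sec:pwin}.

\subsection{Complexity of the algorithm}

\begin{theorem}\label{thm:cost}
Let Assumption \ref{as:rate} hold. On $\Omega_\alpha$, if \eqref{eq:lambda} holds for the windows visited by the algorithm, then its approximate complexity is
\begin{align*}
&O\bigl(T\log^4(T/\alpha)\,(E^2N^2+EN^3+N^4)\bigr)&&\text{in the general case,}\\
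&O\bigl(ET\log^4(ET/\alpha)\log^8(E/\alpha)\bigr)&&\text{in the subcritical MEA case.}
\end{align*}
The implied constants depend only on $\ell$ and, in the second case, on $\gamma$, $r_0$ and $\delta$.
\end{theorem}

These are the bounds of \cite[Theorem 4]{DFLR}, where \eqref{eq:amp} is assumed as well. Spikes too weak to be detected may cause merges, but they do not change the bounds. The proof is in Section~\ref{sec:pcost}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:space}}\label{sec:pspace}

We take the union bound over the electrodes, whose positions are not random. Let $L=\log(8E/\alpha)$, $r=L/\beta\ge1$ and $m=\gamma\pi r^2$. The number $X$ of neurons within distance $r$ of a given electrode is Poisson with mean $m$. Markov's inequality for $e^X$ gives
\[
\mathbb P(X>2m+L)\le e^{(e-1)m-2m-L}\le e^{-L}.
\]
By \eqref{eq:perc}, the electrode is joined in $\mathcal O$ to distance $r$ with probability at most $e^{-L}$. With probability at least $1-2Ee^{-L}=1-\alpha/4$, neither event occurs at any electrode. The component of any overlap contains an electrode, so it then lies within distance $r$ of that electrode. Hence $N_c\le2m+L$ and $E_c\le(2r/\delta+1)^2$. We conclude since $1\le L\le4\log(E/\alpha)$.\qed

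\subsection{Proof of Proposition \ref{prop:time}}

Condition on the positions of the neurons. A window of length $\W$ splits into $\W/q$ blocks of length $q$. Independently, each block contains no success of the Bernoulli sequence with probability at least $2^{-q}$, and it is then a gap. There are at most $KT$ choices of an overlap and such a window. The probability that one of them has no gap is therefore at most $KT\exp(-2^{-q}\W/q)\le\alpha/4$.\qed

\subsection{Proof of Lemma \ref{lem:noise}}\label{sec:pnoise}

For a standard Gaussian variable $Z$ with density $\varphi$, and $x\ge0$,
\[
\mathbb P(|Z|>x)=2\int_0^\infty\varphi(x+s)\,ds\le 2e^{-x^2/2}\int_0^\infty\varphi(s)\,ds=e^{-x^2/2}.
\]
Given $H$, each of the $NT$ variables $h_j^\top\xi$ is centered Gaussian with variance at most $\sigma^2\co$. Its absolute value thus exceeds $z_\alpha$ with probability at most $\alpha/(2NT)$.\qed

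\subsection{Proof of Theorem \ref{thm:supp}}\label{sec:clip}

Write $J=J_\omega$, $S=S_\omega$ and
\[
d=\cd-2\epsilon\cN,\qquad \mu=2(\rho\co+\epsilon\cN),\qquad b=z_\alpha+\mu\|a^*\|_{\infty,\partial\omega}.
\]
Condition \eqref{eq:lambda} reads $d>\mu$ and $\lambda(d-\mu)>b(d+\mu)$, so that $R_\omega=(\lambda+b)/d<(\lambda-b)/\mu$. Take any $R$ strictly between these two numbers. Then
\[
\theta:=\min(\lambda-b-\mu R,\ dR-b-\lambda)>0 .
\]

Let $j=(n,t)\in J$. Each neuron has at most two activations at distance less than $\ell$ from $t$, and if $j\in S^*$, then $j$ is the only such activation of neuron $n$. By \eqref{eq:band} and Assumption~\ref{as:G},
\begin{equation}\label{eq:rows}
\sum_{k\in S^*\setminus\{j\}}|G_{jk}|\le
\begin{cases}\mu&\text{for all }j\in J,\\ 2\epsilon\cN&\text{for }j\in S.\end{cases}
\end{equation}

Now let $a$ be any vector supported in $J$. Define its \emph{clipping} $\tilde a$ as follows: $\tilde a_j=0$ for $j\notin S$, and $\tilde a_j$ is the point of $[a^*_j-R,\,a^*_j+R]$ nearest to $a_j$ for $j\in S$. Put
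\[
v=a-\tilde a,\qquad u=\tilde a-a^*,\qquad g=H^\top(H\tilde a-y)=Gu-H^\top\xi .
\]
Expanding the square and dropping the term $\|Hv\|_2^2\ge0$ gives
\begin{equation}\label{eq:expand}
F(a)-F(\tilde a)\ge2\sum_{j\in J}\Bigl(v_jg_j+\lambda\bigl(|a_j|-|\tilde a_j|\bigr)\Bigr).
\end{equation}
The vector $u$ is supported in $S^*$, with $|u_k|\le R$ on $S$ and $u_k=-a^*_k$ elsewhere. By \eqref{eq:band}, an index $k\in S^*\setminus S$ contributes to $(Gu)_j$, for $j\in J$, only if its time is in $\partial\omega$. So \eqref{eq:rows} and Lemma~\ref{lem:noise} give
\[
\Bigl|g_j-\sum_{k\in S}G_{jk}u_k\Bigr|\le b\qquad(j\in J).
\]
The terms of \eqref{eq:expand} with $v_j=0$ vanish. For the others we use this bound and \eqref{eq:rows}.
\begin{itemize}
\item If $j\notin S$, then $|a_j|-|\tilde a_j|=|v_j|$ and $|g_j|\le\mu R+b$. The term is at least $(\lambda-b-\mu R)|v_j|$.
\item If $j\in S$, then $a_j$ was moved to an endpoint of its interval, so $u_j=R\sign(v_j)$. Thus $\sign(v_j)\,g_j\ge\cd R-2\epsilon\cN R-b=dR-b$. Since $|a_j|-|\tilde a_j|\ge-|v_j|$, the term is at least $(dR-b-\lambda)|v_j|$.
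\end{itemize}
Therefore
\begin{equation}\label{eq:descent}
F(a)\ge F(\tilde a)+2\theta\,\|a-\tilde a\|_1 .
\end{equation}

It follows that every Lasso solution $\hat a$ equals its clipping. In other words, it is supported in $S$ and $|\hat a_j-a^*_j|\le R$ on $S$. Letting $R$ decrease to $R_\omega$ proves the first claim. Under \eqref{eq:amp}, we get $|\hat a_j-a_j^*|<|a_j^*|$ on $S$, which proves the second.\qed

\subsection{Proof of Corollary \ref{cor:win}}\label{sec:pwin}

By Proposition~\ref{prop:time}, it suffices to show that no visited window contains a gap. We argue by induction, using that every estimated activation is a true one by Theorem~\ref{thm:supp}.

The initial window, and any window produced by a shift, is too short to contain a gap. An extension is caused by a true activation in the last $2\ell$ times of $\omega$. A gap in the extended window cannot lie before this activation, since it would be inside $\omega$, nor after it, since fewer than $3\ell$ times remain. A merge is caused by a true activation in the first $\ell$ times of $\omega$, which by construction are the last $\ell$ times of $\tilde\omega$. A gap in $\tilde\omega\cup\omega$ would lie on one side of this activation, hence inside $\tilde\omega$ or inside $\omega$. This completes the induction.

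Finally, a window enters the list only if its Lasso solution has no activation in its last $2\ell$ times. Under \eqref{eq:amp} there is then no true activation at those times, so nothing can cause a merge.\qed

\subsection{Proof of Theorem \ref{thm:cost}}\label{sec:pcost}

Extensions and shifts increase $\omega_2$, and merges leave it unchanged. Each merge removes a window that a shift put in the list. The algorithm therefore makes at most $2T$ calls to the solver on each of the at most $K$ overlaps. By Corollary~\ref{cor:win}, a call involves at most $N_c\W$ columns of $H$. These vanish outside a set of at most $E_c(\W+\ell)\le2E_c\W$ rows, and the other rows only add a constant to the criterion. By \eqref{eq:cost}, the total cost is
\[
O\Bigl(KT\,\W^4\max_c\,\bigl(E_c^2N_c^2+E_cN_c^3+N_c^4\bigr)\Bigr).
\]
In the general case, $K=1$, $E_c\le E$ and $N_c=N$. In the subcritical case, $K=E$ and Proposition~\ref{prop:space} bounds $E_c$ and $N_c$. Together with $\W\le c'\log(KT/\alpha)$, this gives both bounds.\qed

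\section{Conclusion}

The support recovery theorem of \cite{DFLR} follows from the single inequality \eqref{eq:descent}, which also explains its hypotheses. The box must be wide enough for the quadratic term to push the true coordinates back inside it, and narrow enough for the penalty to hold the others at zero. Condition \eqref{eq:lambda} says that both are possible, and condition \eqref{eq:amp} that the box can be chosen to keep every true coordinate away from zero. Only the first condition matters for the running time, because the absence of spurious activations already prevents a window from containing a gap.

\end{document}
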